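\documentclass[a4paper]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\proof{\noindent{\sl Proof.\ \ }}
\def\qed{\hfill$\Box$\medskip}

\def\EX{\mathit{EX}\,}
\def\AX{\mathit{AX}\,}
\def\SPACE{\mathrm{SPACE}}
\def\PSPACE{\mathrm{PSPACE}}
\def\EXP{\mathrm{EXP}}
\def\NEXP{\mathrm{NEXP}}
\def\EXPSPACE{\mathrm{EXPSPACE}}
\def\Enc{\mathit{Enc}}

\title{On the exponential growth of parallelizable data structures
in symbolic $\mu$-calculus model checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

Symbolic Model Checking computes fixpoints on compressed representations of
sets of states. Exponential lower bounds are known for particular
representations, while the known bound for representations in general is
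superpolynomial and conditional. We prove an unconditional exponential bound
for every data structure whose operations have efficient deterministic
parallel algorithms, as those of OBDDs do. For every $\varepsilon>0$ and
infinitely many $n$, checking the fixed formula $\mu Z.\,p\vee\EX\AX Z$ on some
model with $n$ variables and polynomial size produces a structure of size
$2^{n^{1-\varepsilon}}$. More generally, memory $2^{n^{\Omega(1)}}$ is needed,
infinitely often, by every deterministic algorithm whose parallel time is
polynomial in the size of the model and in the number of fixpoint iterations.

If the parallel time is linear in the number of iterations and
$\EXP\neq\EXPSPACE$, the memory bound becomes $2^{(1-\varepsilon)n}$,
essentially that of a bit vector. Under the same assumption, the data
structures above grow exponentially in the number of variables also for CTL.
The proofs apply the model checker repeatedly to a model of its own execution.

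\end{abstract}

\section{Introduction}

Symbolic Model Checking \cite{BCMDH} verifies a finite-state system without
listing its states. Sets of states are stored in a compact data structure, and
the states that satisfy a formula are found by iterating a few operations on
this structure until a fixpoint is reached. The first structure used in this
way was the Ordered Binary Decision Diagram (OBDD) \cite{Bry86}. Many other
representations of Boolean functions have been proposed since \cite{DM,Zoo},
and each of them raises the hope of avoiding the state explosion.

Ferrara, Liberatore and Schaerf \cite{FLS} asked whether the explosion is a
defect of the structures in use or a feature of the problem. They proved that
no structure whose evaluation problem is in the polynomial hierarchy always
has polynomial size, unless the hierarchy collapses. They also noted that such
a statement needs an assumption, because it is false if $\mathrm{P}=\PSPACE$.
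Their bound is therefore general, but conditional and only superpolynomial.
The unconditional exponential bounds we are aware of all depend on the
combinatorics of a specific kind of diagram or circuit.

In this paper, we prove a bound that is exponential and unconditional, and
that makes no hypothesis on the form of the structure. We use instead the fact
that a model checker has to \emph{update} its structures, and we require that
an update can be carried out quickly in parallel. OBDDs meet this requirement
\cite{SW,TY}. The model checker need not actually run in parallel, as the
structures it builds are the same in either case.

The property to be checked is $\mu Z.\,p\vee\EX\AX Z$. It says that one of two
alternating players can force the system into a state satisfying $p$. This is
the basic fixpoint of controller synthesis and of alternating-time logic
\cite{AHK}, and it belongs to the $\mu$-calculus, the language in which
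\cite{BCMDH} formulates Symbolic Model Checking. We show that every
parallelizable structure reaches size $2^{n^{1-\varepsilon}}$ on models with
$n$ variables and size at most $n^3$. The underlying theorem concerns all
deterministic algorithms whose parallel time is polynomial in the size of the
model and in the number of iterations. Within this time, an algorithm may
reorder or add variables, partition the transition relation, or change
representation while it runs.

The idea of the proof is the following. An execution of the model checker is
itself a finite-state process. If it uses memory $2^w$, it can be described by
a model with about $w$ variables, plus a counter for the time. A model checker
that always avoids the explosion can thus be used to replace a model by an
equivalent one with fewer variables, and can then be applied to the new model.
Because the updates are parallel, the number of iterations grows little at
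each round. After many rounds, an arbitrary computation has been compressed
more than the space hierarchy theorem allows.

Finally, we consider algorithms whose parallel time is linear in the number of
iterations. Unless $\EXP=\EXPSPACE$, they need memory $2^{(1-\varepsilon)n}$
even when the iterations are few, and this yields a bound for CTL. Unless
$\NEXP=\EXPSPACE$, the same memory is needed, on models of size at most
$2^{n^\varepsilon}$, even if an unlimited preprocessing phase supplies the
best variable ordering.

Three limits should be stated at the outset. The unconditional results do not
cover LTL or CTL with formulae written out in full. All bounds are worst-case,
and hold for infinitely many $n$. For structures whose operations are only
known to take polynomial sequential time, we prove an unconditional bound that
exceeds every quasi-polynomial, but not an exponential one.

\section{Preliminaries}

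\subsection{Model Checking}

A \emph{model} is a triple $M=(V,\varrho,p)$. Here $V$ is a set of $n$ Boolean
variables, and a state is an assignment to $V$. The formula $\varrho(V,V')$
defines the transitions, and the formula $p(V)$ defines an atomic proposition.
This is a transition system as in \cite{FLS}, with a single component and with
all states initial. The size $|M|\geq n$ is the number of bits needed to write
$M$. We name the variables in $V$ as $z_1,\dots,z_n$, and those in $V'$ as
$z_{n+1},\dots,z_{2n}$. We identify a formula with the set of states that
satisfy it. Logarithms are in base $2$.

For a set of states $Z$, the set $\EX Z$ contains the states with some
successor in $Z$, and $\AX Z$ those with all successors in $Z$. Let
\[
W_0=p, \qquad W_{t+1}=p\vee\EX\AX W_t .
\]
The sets $W_t$ increase, and their limit $W_\infty$ is the set of states that
satisfy $\mu Z.\,p\vee\EX\AX Z$. Each $W_t$ is also defined by a CTL formula
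of length $O(t+1)$.

\begin{definition}
An \emph{instance} is a triple $(M,s,t)$, where $M$ is a model with $n$
variables, $s$ is a state, and the \emph{horizon} $t<2^n$ is written in
binary. The instance is \emph{positive} if $s\in W_t$, and \emph{negative}
otherwise.
\end{definition}

All instances we build satisfy $W_t=W_\infty$. The horizon is therefore just a
bound on the number of iterations, which the algorithm receives for free.

One of our results concerns a variant in which $p$ has to be reached at an
exact time. Let $X_0=p$ and $X_{t+1}=\EX\AX X_t$. An \emph{exact instance} is
a triple $(M,s,t)$ with $t<2^{n^3}$ written in binary. It is positive if
$s\in X_t$.

\subsection{Complexity and Parallelism}

We write $\SPACE(2^k)$ for the languages decidable in space $O(2^k)$ on inputs
of length $k$. By the space hierarchy theorem \cite{SHL}, some language in
$\SPACE(2^k)$ is not in $\SPACE(2^{k/2})$. By padding,
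$\SPACE(2^k)\subseteq\EXP$ implies $\EXP=\EXPSPACE$, and the same holds with
$\NEXP$ in place of $\EXP$.

Our parallel machine is a hypercube of Turing machines. A \emph{program} is a
deterministic one-tape Turing machine. Its \emph{run of dimension $w$} on
input $x$ consists of $2^w$ copies, called nodes, which move in lockstep. Node
$a\in\{0,1\}^w$ starts with its head on an end marker in cell $0$, with its
address $a$ in cells $1,\dots,w$, and with $\#x$ after that. Let $a^j$ be $a$
with bit $j$ flipped if $1\leq j\leq w$, and let $a^j=a$ otherwise. When the
head of node $a$ is on cell $j$, its transition may also depend on the symbol
in cell $j$ of node $a^j$. A node never moves left of cell $0$. It halts on
cell $0$, in the accepting or in the rejecting state, and does not change
afterwards. The run ends when all nodes have halted, and it accepts if node
$0^w$ does. The cells that initially hold the marker, the address and the
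input count as used.

This machine can simulate a parallel random access machine (PRAM) with
concurrent reads and writes. If the PRAM uses at most $2^w$ processors and
$2^w$ memory words, each of its steps takes $O(w^2)$ word operations on the
hypercube, with a constant number of words per node \cite{NS,Lei}. Hence the
slowdown and the tape of each node are polynomial in $w$, $|x|$ and the word
length.

\begin{definition}
Let $c\geq 1$ be an integer. A \emph{checker of degree $c$} is a program for
which there is a constant $b$ with the following property. On every instance
$E$ with horizon $t$, and for every $w$, the run of dimension $w$ takes at
most $(t+1)^c\lambda^b$ steps and uses at most $\lambda^b$ cells per node,
where $\lambda=|E|+w$.

The \emph{memory} that the checker needs on $E$ is the least $2^w$ such that
all runs of dimension at least $w$ correctly decide whether $E$ is positive.
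It is infinite if there is no such $w$.
\end{definition}

Checkers for exact instances are defined in the same way. Since a node stores
polynomially many bits, the number of nodes measures the total storage up to a
polynomial factor. Degree $1$ corresponds to polynomial parallel time for each
iteration. Degree $2$ leaves room, for example, for a circuit whose depth
grows at each iteration and which is rewritten level by level.

\subsection{Data Structures}

A \emph{package} is a way of representing Boolean functions over
$z_1,z_2,\dots$ by strings, together with deterministic algorithms for the
following operations: creating a constant or a variable, negation,
conjunction, fixing one variable to a constant, and evaluation on an
assignment. The size of a structure is the length of its string. A function
may have many representations.

\begin{definition}
Consider an operation on functions over $z_1,\dots,z_m$ whose operands and
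result have size at most $S$. A package is \emph{polynomial} if every such
operation takes time polynomial in $m+S$. It is \emph{parallelizable} if every
such operation can be performed by a PRAM with time and word length polynomial
in $m+\log S$, and with a number of processors and memory words polynomial in
$m+S$.
\end{definition}

Every package whose operations are in uniform NC is parallelizable. This is
the case for OBDDs with a fixed ordering \cite{SW,TY}. The definition asks for
less than NC, since the variables may be processed one after the other.

Any package gives a \emph{standard algorithm}. It builds $\varrho$ and $p$ one
connective at a time, computes $W_1,\dots,W_t$ by means of
\[
\EX Z=\exists V'.\,\varrho(V,V')\wedge Z(V'), \qquad \AX Z=\neg\EX\neg Z,
\]
and evaluates $W_t$ on $s$. Variables are quantified one at a time, as
$f|_{v=0}\vee f|_{v=1}$, and renamed one at a time, as
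$(\neg v'\wedge f|_{v=0})\vee(v'\wedge f|_{v=1})$. The algorithm performs
$O(|M|+tn)$ operations, and keeps $O(|M|)$ structures at any time. Its
\emph{peak size} is the size of the largest structure it builds.

If the package is parallelizable, we can simulate this algorithm on the
hypercube, and reject if it runs out of nodes or exceeds a clock. The result
is a checker of degree $1$. For a constant $b'$ that depends only on the
package, it satisfies
\begin{equation}\label{peak}
\mbox{memory}\;\leq\;(|M|\cdot\mbox{peak size})^{b'} .
\end{equation}

\section{Results}

Section~\ref{self} shows how a checker can be applied to its own runs. We then
use this construction in two ways.

\begin{enumerate}

\item In Section~\ref{size} we prove, without assumptions, that every checker
needs exponential memory. We derive bounds on the peak size and on the size of
the final fixpoint.

\item In Section~\ref{full} we raise the bound to $2^{(1-\varepsilon)n}$ for
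checkers of degree $1$. This is unconditional for exact instances. It is
conditional for ordinary instances, with or without preprocessing.

\end{enumerate}

\subsection{Model Checking a Model Checker}
\label{self}

The first lemma is the usual game on a computation tableau \cite{CKS}. What
matters here is that the $2^w$ nodes cost only $w$ variables, and do not
contribute to the horizon.

\begin{lemma}\label{enc}
For every program $P$ there is a constant $\kappa(P)$ with the following
property. From $P$, a string $x$ and integers $w,\sigma,\tau,n$ with
$n\geq w+\sigma+\tau+\kappa(P)$, one can build an instance
$\Enc(P,x,w,\sigma,\tau,n)=(M,s,t)$ such that:
\begin{enumerate}
\item $M$ has $n$ variables, $t=2^\tau-1$, and $|M|=O((n+|x|)\,n\log n)$,
where the constant depends only on $P$;
\item if the run of $P$ of dimension $w$ on $x$ takes fewer than $2^\tau$
steps and uses fewer than $2^\sigma$ cells per node, then the instance is
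positive if and only if the run accepts.
\end{enumerate}
The construction takes time polynomial in $|P|+|x|+n+\tau$. An exact instance
with the same two properties can be built, in the same time, whenever
$n\geq w+\sigma+\kappa(P)$ and $\tau\leq n^3$.
\end{lemma}

\proof
The \emph{content} of a cell is its symbol, together with the state of the
node if the head is on that cell. Let $\Gamma$ be the finite set of possible
contents. A \emph{position} is a pair $(a,j)$, where $a\in\{0,1\}^w$ and $j$
is a cell number modulo $2^\sigma$. Its six \emph{sources} are the positions
$(a,j')$ and $(a^{j'},j')$ for $j'=j-1,j,j+1$, in a fixed order. There is a
function $\delta:\Gamma^6\to\Gamma$, depending only on $P$, that gives the
content of a position from the contents of its sources one step earlier.
Counting modulo $2^\sigma$ is harmless under the hypothesis of item 2, because
cell $2^\sigma-1$ is blank and is never visited.

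A state of $M$ is a tuple $(a,j,g,u)$, where $(a,j)$ is a position,
$0\leq u<2^\tau$, and $g\in\Gamma\cup\Gamma^6\cup\{\bot\}$. The address $a$
occupies the variables $z_1,\dots,z_w$. The component $g$ takes $\kappa(P)$
bits, and unused codes behave as $\bot$. Any remaining variables keep their
values and play no role.

A state with $g\in\Gamma$ is a \emph{claim}. It is \emph{true} if position
$(a,j)$ has content $g$ at time $u$. A state with $g\in\Gamma^6$ is a
\emph{justification}. All other states are \emph{dead}. The transitions are as
follows.
\begin{itemize}
\item[-] A claim $(a,j,g,u)$ moves to $(a,j,\bot,u)$. If $u>0$, it also moves
to $(a,j,\bar g,u-1)$ for every $\bar g\in\Gamma^6$ with $\delta(\bar g)=g$.
\item[-] A justification $(a,j,(g_1,\dots,g_6),u)$ moves to the six claims
$(a_h,j_h,g_h,u)$, where $(a_h,j_h)$ is the $h$th source of $(a,j)$.
\item[-] A dead state moves only to itself.
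\end{itemize}
The formula $p$ holds exactly in the true claims with $u=0$.

We show by induction on $i$ that $W_i$ is the set of true claims with
$u\leq i$. For $i=0$ this is the definition of $p$. Assume it for $i$. Claims
and dead states have a dead successor, so they are not in $\AX W_i$. A
justification $(a,j,\bar g,u)$ is in $\AX W_i$ if and only if $u\leq i$ and
$\bar g$ lists the actual contents of the sources of $(a,j)$ at time $u$. Only
claims have justifications as successors. Therefore $\EX\AX W_i$ is the set of
true claims with $1\leq u\leq i+1$, and adding $p$ completes the step.

For $t=2^\tau-1$ we obtain $W_t=W_\infty$. Let $g_{acc}$ be the content of
cell $0$ in a node that has accepted. Then
\begin{equation}\label{node}
(a,0,g_{acc},t)\in W_\infty \quad\mbox{if and only if}\quad
\mbox{node $a$ accepts.}
\end{equation}
We take $s=(0^w,0,g_{acc},t)$, which proves item 2.

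The formula $\varrho$ is a Boolean combination of a constant number of tests.
Each test concerns $g$ and $g'$, or states that a field is unchanged, or is
one of $u>0$, $u'=u-1$, $j'=j\pm1$ and $a'=a^{j'}$. Each can be written with
$O(n^2)$ occurrences of variables. The formula $p$ lists the initial contents
of the first $w+|x|+2$ cells, and says that the others are blank. This takes
$O((n+|x|)\,n)$ occurrences. An occurrence costs $O(\log n)$ bits, which
proves item 1.

For exact instances we delete the component $u$ and the condition $u>0$, and
we let $p$ hold in the claims that are true at time $0$. The same induction
shows that $X_i$ is the set of claims that are true at time $i$.
\qed

We now iterate this encoding. A \emph{schedule} associates with every large
enough $k$ two sequences of integers $n_0,\dots,n_r$ and $w_0,\dots,w_r$,
computable in time polynomial in $k$, such that
\[
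n_0=4^k, \qquad k^{3/4}\leq n_i\leq n_0, \qquad 0\leq w_i\leq n_i .
\]
In round $i$ the model has $n_i$ variables, and the checker is given dimension
$w_i$. We write $l_i=\lceil\log n_i\rceil$.

\begin{lemma}\label{chain}
Fix a checker $C$ of degree $c$, a language $L\in\SPACE(2^k)$ and a schedule.
There is a constant $d$ for which the following holds. Let
\[
\tau_0=d\,l_0, \qquad \tau_{i+1}=c\,\tau_i+d\,l_i,
\]
and suppose that, for all large $k$ and all $i<r$,
\begin{equation}\label{fit}
w_i+\tau_{i+1}+(d+1)\,l_i\leq n_{i+1}.
\end{equation}
Then, for all large $k$ and every string $y$ of length $k$, there are
instances $E_0(y),\dots,E_r(y)$ such that:
\begin{enumerate}
\item $E_i(y)$ has $n_i$ variables, a model of size at most $n_i^3$ and
horizon $2^{\tau_i}-1$, and it is computable from $(y,i)$ in time polynomial
in $n_i$;
\item $E_0(y)$ is positive if and only if $y\in L$;
\item $E_{i+1}(y)$ is positive if and only if the run of $C$ of dimension
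$w_i$ on $E_i(y)$ accepts.
\end{enumerate}
The same holds for exact instances, with (\ref{fit}) replaced by
\begin{equation}\label{fitexact}
w_i+(d+1)\,l_i\leq n_{i+1} \quad\mbox{and}\quad \tau_{i+1}\leq n_{i+1}^3 .
\end{equation}
\end{lemma}

\proof
We first decide $L$ quickly with very many nodes, as in \cite{FW}. On an input
of length $k$, the configurations of a machine for $L$ are coded by strings of
$m=O(2^k)$ bits. A PRAM with one processor per string computes the successor
of every configuration, a halting configuration being its own successor. After
$m$ rounds of pointer doubling, the initial configuration points to the final
one. Hence a program $B$ decides $L$ with dimension $w_{-1}=A\cdot2^k$, for a
constant $A$, and with $2^{O(k)}$ steps and cells per node.

Let $\sigma_0=d\,l_0$ and $\sigma_{i+1}=d\,l_i$. We define a program $Q$ and
the instances together:
\[
E_i(y)=\Enc\bigl(Q,\,(y,i),\,w_{i-1},\,\sigma_i,\,\tau_i,\,n_i\bigr).
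\]
\begin{itemize}
\item[-] On input $(y,0)$, the program $Q$ runs $B$ on $y$.
\item[-] On input $(y,i+1)$, each node computes the schedule, builds $E_i(y)$,
and writes it in place of its input. Then the nodes run $C$.
\end{itemize}
To build $E_i(y)$, the program needs its own transition table, which it
obtains by the recursion theorem. It only writes the formulae of
Lemma~\ref{enc}, and does not execute the run they describe. The preparatory
phase leaves the address unchanged and takes the same number of steps in all
nodes, so they start $B$ or $C$ simultaneously.

We check item 1, for an arbitrary fixed $d$ and for large $k$. Since
$n_i\geq k^{3/4}$, we have $\kappa(Q)\leq l_i$. Condition (\ref{fit}) then
gives $n_{i+1}\geq w_i+\sigma_{i+1}+\tau_{i+1}+\kappa(Q)$. Moreover,
$n_0=4^k$ exceeds $w_{-1}+\sigma_0+\tau_0+\kappa(Q)$. Thus all instances are
defined. For exact instances, (\ref{fitexact}) serves the same purpose. In
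both cases $\tau_i\leq n_i^3$. The pair $(y,i)$ has length
$O(k)\leq n_i^{3/2}$, so the model has size
$O(n_i^{5/2}\log n_i)\leq n_i^3$. Computing the parameters and building
$E_i(y)$ takes time $O(n_i^e)$. The exponent $e$ depends only on the schedule
and on the algorithm of Lemma~\ref{enc}. The choice of $d$, and the resulting
$Q$, affect only the constant factor.

We can therefore choose $d$ larger than $e$ and than $3b$, where $b$ is the
constant of $C$, and so large that $B$ takes $O(n_0^{d-1})$ steps and cells.
For large $k$, the run of $Q$ on $(y,0)$ then takes fewer than
$n_0^d=2^{\tau_0}=2^{\sigma_0}$ steps and cells. Item 2 follows from
Lemma~\ref{enc}.

On input $(y,i+1)$ and with dimension $w_i$, the checker is started with
$\lambda=O(n_i^3)$. The number of steps of $Q$ is
\[
O(n_i^e)+2^{c\tau_i}\cdot O(n_i^{3b})\;<\;2^{c\tau_i}\,n_i^d\;\leq\;
2^{\tau_{i+1}},
\]
and the number of cells per node is
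$O(n_i^e+n_i^{3b})<n_i^d\leq2^{\sigma_{i+1}}$. Item 3 follows from
Lemma~\ref{enc}.
\qed

We say that $C$ \emph{fails in round $i$} on $y$ if its run of dimension $w_i$
gives the wrong answer on $E_i(y)$. In this case $C$ needs memory larger than
$2^{w_i}$ on $E_i(y)$. If $C$ fails in none of the rounds $0,\dots,r-1$, items
2 and 3 show that $E_r(y)$ is positive if and only if $y\in L$.

\subsection{The Size of the Data Structures}
\label{size}

The following is the main theorem of the paper.

\begin{theorem}\label{main}
Let $C$ be a checker of degree $c$, and let $\gamma<1/c$. For infinitely many
$n$, there is an instance with $n$ variables and a model of size at most $n^3$
on which $C$ needs memory larger than $2^{n^\gamma}$.
\end{theorem}

\proof
We may assume that $\gamma$ is positive and rational. Choose rationals $\beta$
and $\theta$ with
\[
\gamma<\beta<1/c, \qquad c<\theta<1/\gamma,
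\]
and choose $L\in\SPACE(2^k)\setminus\SPACE(2^{k/2})$. Let
$l^*=\lceil\theta\log k\rceil$, and let $r$ be the least $i$ such that
$2k\beta^i\leq l^*$. The schedule is
\[
l_i=\max\{\lceil 2k\beta^i\rceil,\;l^*\}, \qquad n_i=2^{l_i}, \qquad
w_i=\lceil n_i^\gamma\rceil .
\]
For large $k$ we have $n_0=4^k$, all $n_i\geq k^\theta$, and
$n_r\leq2k^\theta$. Let $d$ be the constant of Lemma~\ref{chain}.

We first bound the horizons. Since $r=O(\log k)$, we have
$\sum_{i<r}l_i\leq 2k/(1-\beta)+r=O(k)$. The $\tau_i$ increase with $i$, and
\[
\tau_r\;\leq\;c^r d\,\Bigl(l_0+\sum_{i<r}l_i\Bigr)\;=\;O(c^rk).
\]
If $c=1$, this is $O(k)$. If $c\geq2$, we use $2k\beta^{r-1}>1$, which gives
$c^r\leq\beta^{-r}<2k/\beta$ and $\tau_r=O(k^2)$. In both cases
$\tau_r=O(k^c)=o(k^\theta)$.

Next we verify (\ref{fit}). For $i<r$ we have
$l_{i+1}\geq2k\beta^{i+1}\geq\beta(l_i-1)$, that is,
$n_{i+1}\geq(n_i/2)^\beta$. Since $\gamma<\beta$ and $n_i\geq k^\theta$, it
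follows that $w_i+(d+1)l_i\leq n_{i+1}/2$ for large $k$. We also have
$\tau_{i+1}\leq k^\theta/2\leq n_{i+1}/2$. Thus Lemma~\ref{chain} applies.

Suppose that, for all but finitely many $y$, the checker fails in none of the
rounds $0,\dots,r$. We can then decide $L$ by building $E_r(y)$ and simulating
sequentially the run of $C$ of dimension $w_r$ on it. Since
$n_r\leq2k^\theta$, the instance is built in time polynomial in $k$, and each
node uses polynomially many cells. The space used is
\[
2^{w_r}\cdot k^{O(1)}=2^{O(k^{\theta\gamma})}=2^{o(k)},
\]
which contradicts the choice of $L$.

Hence, for infinitely many $y$, the checker fails in some round $i$. It needs
memory larger than $2^{n_i^\gamma}$ on $E_i(y)$. Since $n_i\geq|y|^\theta$,
infinitely many values of $n_i$ occur.
\qed

The theorem does not follow from the $\EXP$-hardness of succinct games. That
hardness bounds the running time, which can be exponential merely because the
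iterations are many. The same memory bound for algorithms with no time
restriction would separate $\PSPACE$ from $\EXP$.

\begin{corollary}\label{pack}
For every parallelizable package and every $\varepsilon>0$, there are
infinitely many $n$ for which the standard algorithm has peak size at least
$2^{n^{1-\varepsilon}}$ on some model with $n$ variables and size at most
$n^3$.
\end{corollary}

\proof
Assume $\varepsilon<1$, and apply Theorem~\ref{main} with $c=1$ and
$\gamma=1-\varepsilon/2$. By (\ref{peak}), the peak size is at least
$2^{n^\gamma/b'}/n^3$, which exceeds $2^{n^{1-\varepsilon}}$ for large $n$.
\qed

In this corollary the large structure may be an intermediate one, and the
model depends on the package. Both points can be improved for packages that
share two more properties of reduced OBDDs. A package is \emph{canonical} if
each function has a single representation. It is \emph{stable} if fixing any
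set of variables in a structure of size $S$ over $z_1,\dots,z_m$ gives a
function whose size is polynomial in $m+S$. For such packages we bound the
size of the final set of legal initial states, which is the object studied in
\cite{FLS}.

\begin{theorem}\label{final}
There is a sequence of models $M_1,M_2,\dots$, where $M_m$ has $N_m=\Theta(m)$
variables and can be built in time polynomial in $m$, with the following
property. For every canonical, stable and parallelizable package and every
$\varepsilon>0$, the set $W_\infty$ of $M_m$ has size at least
$2^{N_m^{1-\varepsilon}}$ for infinitely many $m$.
\end{theorem}

\proof
Let $U$ be the following program, run with dimension $2m$ on the empty input.
A node splits its address into two halves $v$ and $\pi$. It runs a fixed
universal Turing machine for $2^m$ steps on the padded program $\pi$ and the
input $v$, and accepts if that machine has accepted. This takes $2^{O(m)}$
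steps and cells. Let $M_m$ be the model given by Lemma~\ref{enc} for this run,
with $\sigma$, $\tau$ and $N_m$ linear in $m$.

Fix the package and $\varepsilon<1$. By Corollary~\ref{pack}, for infinitely
many $n$ the standard algorithm builds a function $f(z_1,\dots,z_{2n})$ whose
unique representation has size at least $2^{n^{1-\varepsilon/2}}$. By the
proof of Theorem~\ref{main}, this happens on an instance $E_i(y)$ with
$|y|\leq n$. The function $f$ is determined by $y$, by $i$, and by the number
of the operation that produces it. These data take $O(n)$ bits. From them, $f$
can be evaluated in time $2^{O(n)}$, by running the standard algorithm on
truth tables.

It follows that, for some $m=\Theta(n)$ with $m\geq2n$, there is a $\pi$ such
that node $(v,\pi)$ accepts if and only if $f(v_1,\dots,v_{2n})=1$. By
(\ref{node}), the function $f$ is obtained from the set $W_\infty$ of $M_m$ by
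fixing all variables other than $z_1,\dots,z_{2n}$. By stability, $W_\infty$
has size $2^{\Omega(n^{1-\varepsilon/2})}$. This exceeds
$2^{N_m^{1-\varepsilon}}$ for large $n$.
\qed

If the operations are not parallelizable, a single round of the construction
is still possible.

\begin{theorem}\label{seq}
For every polynomial package and every integer $e\geq1$, there are infinitely
many $n$ for which the standard algorithm has peak size larger than
$2^{(\log n)^e}$ on some model with $n$ variables and size at most $n^3$.
\end{theorem}

\proof
Suppose not, and let $L\in\SPACE(2^k)\setminus\SPACE(2^{k/2})$. We apply
Lemma~\ref{enc} to the program $B$ in the proof of Lemma~\ref{chain}. This
maps a string $y$ of length $k$ to an instance with $4^k$ variables and
horizon $2^{O(k)}$, which the standard algorithm solves in time $2^{O(k^e)}$.
Thus a one-tape Turing machine decides $L$ in time $2^{O(k^e)}$.

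Such a machine is a program run with dimension $0$. By Lemma~\ref{enc} again,
$y$ is mapped to an instance with $n=k^{e+1}$ variables. In both applications
the size of the model is at most the cube of the number of variables, for
large $k$. The standard algorithm solves the second instance in space
$2^{O((\log k)^e)}$, which contradicts the choice of $L$.
\qed

\subsection{Tight Bounds and Preprocessing}
\label{full}

In the models of Lemma~\ref{enc} each state has a bounded number of
successors, and they are easy to list. A bit vector with one processor per
state therefore solves these instances with memory about $2^n$. We now show
that checkers of degree $1$ cannot improve the exponent. For exact instances
no assumption is needed.

In the three theorems of this section we may assume that $\varepsilon<1$ is
rational. For a threshold $n^*\geq k^{3/4}$ that is polynomial in $k$, we use
the schedule
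\begin{equation}\label{slow}
n_0=4^k, \quad
n_{i+1}=\max\{\lceil(1-\varepsilon/2)\,n_i\rceil,\;n^*\}, \quad
w_i=\lceil(1-\varepsilon)\,n_i\rceil,
\end{equation}
where $r$ is the first index with $n_r=n^*$. For large $k$ the $n_i$ decrease
geometrically, so $r=O(k)$. Since $c=1$ and $l_i\leq2k$, we have
$\tau_i\leq2dk(r+1)=O(k^2)$. Moreover, $n_{i+1}-w_i\geq\varepsilon n_i/2-1$.

\begin{theorem}\label{exact}
Let $C$ be a checker of degree $1$ for exact instances, and let
$\varepsilon>0$. For infinitely many $n$, there is an exact instance with $n$
variables and a model of size at most $n^3$ on which $C$ needs memory larger
than $2^{(1-\varepsilon)n}$.
\end{theorem}

\proof
Let $L\in\SPACE(2^k)\setminus\SPACE(2^{k/2})$, and use (\ref{slow}) with
$n^*=\lceil k^{3/4}\rceil$. Condition (\ref{fitexact}) holds for large $k$,
because $l_i=o(n_i)$, and because $\tau_{i+1}=O(k^2)$ while
$n_{i+1}^3\geq k^{9/4}$.

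Suppose that $C$ fails in some round for only finitely many $y$. We can then
decide $L$ by solving $E_r(y)$ with bit vectors and a binary counter. This
takes space $O(2^{n^*})+k^{O(1)}=2^{o(k)}$, a contradiction. Hence $C$ fails
for infinitely many $y$, and the corresponding instances prove the claim.
\qed

For ordinary instances the time counter is part of the state, and the rounds
stop too early for the hierarchy theorem to apply. What remains is a collapse
of complexity classes.

\begin{theorem}\label{tight}
Assume $\EXP\neq\EXPSPACE$. Let $C$ be a checker of degree $1$, and let
$\varepsilon>0$. For infinitely many $n$, there is an instance with $n$
variables, a model of size at most $n^3$ and horizon at most
$2^{n^\varepsilon}$ on which $C$ needs memory larger than
$2^{(1-\varepsilon)n}$.
\end{theorem}

\proof
Let $L\in\SPACE(2^k)\setminus\EXP$. Use (\ref{slow}) with $n^*=k^K$, where $K$
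is an integer with $K\varepsilon>2$. Then $\tau_r=O(k^2)=o(n_i^\varepsilon)$
for all $i$. This gives both (\ref{fit}) and the bound on the horizons.

If $C$ fails in some round for only finitely many $y$, we can decide $L$ by
solving $E_r(y)$ with bit vectors, in time $2^{O(k^K)}$. This contradicts the
choice of $L$.
\qed

The horizon is now much smaller than the memory, so the fixpoint can be
unfolded into a CTL formula.

\begin{corollary}
Assume $\EXP\neq\EXPSPACE$. For every parallelizable package there is an
$\eta>0$ such that, when the standard algorithm checks a CTL formula $\varphi$
on a model $M$ with $n$ variables, the peak size is not bounded by
$2^{\eta n}q(|M|+|\varphi|)$ for any polynomial $q$.
\end{corollary}

\proof
Apply Theorem~\ref{tight} with $\varepsilon=1/2$, and let $\varphi$ be the CTL
formula that defines $W_t$. Its length is $O(2^{\sqrt n})$, and checking it
builds the same structures as computing $W_t$. By (\ref{peak}), the peak size
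is at least $2^{n/(2b')}/n^3$. It suffices to take $\eta=1/(3b')$.
\qed

So far, a checker has had to find its variable ordering within its own time
bound. We finally allow such choices to be made off-line, with unlimited time
and a result of polynomial size, in the spirit of \cite{CDLS,FLS}.

A \emph{checker with preprocessing} receives an instance with $n$ variables
together with a string $h$ of length at most $n^e$, where $e$ is a constant.
It obeys the time and tape bounds of a checker, with $|h|$ added to $\lambda$.
We require it to be sound: it never accepts a negative instance, whatever $h$
and the dimension are. Its memory on a positive instance is the least $2^w$
such that, for some $h$, all runs of dimension at least $w$ accept. An example
is the standard algorithm on OBDDs with ordering $h$, where a bad ordering can
exhaust the memory but cannot cause a false acceptance.

\begin{theorem}\label{pre}
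Assume $\NEXP\neq\EXPSPACE$. Let $C$ be a checker with preprocessing of degree
$1$, and let $\varepsilon>0$. For infinitely many $n$, there is a positive
instance with $n$ variables, whose model size and horizon are at most
$2^{n^\varepsilon}$, on which $C$ needs memory larger than
$2^{(1-\varepsilon)n}$.
\end{theorem}

\proof
Let $L\in\SPACE(2^k)\setminus\NEXP$, and take the schedule of
Theorem~\ref{tight}. We repeat the construction of Lemma~\ref{chain}, giving
$Q$ the input $x_i=(y,h_0,\dots,h_{i-1})$, where $|h_j|\leq n_j^e$. Let
$\sigma_i=dk$, $\tau_i=(i+1)dk$, and
\[
E(x_i)=\Enc(Q,x_i,w_{i-1},\sigma_i,\tau_i,n_i).
\]
On $x_0$ the program $Q$ runs $B$ on $y$. On $x_{i+1}$ it builds $E(x_i)$, and
runs $C$ on this instance and on $h_i$.

Since $\sigma_i+\tau_i=O(k^2)=o(k^K)$, the instances are defined for large
$k$. Since $r=O(k)$ and $n_j\leq4^k$, every $x_i$ has length $2^{O(k)}$. By
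Lemma~\ref{enc}, every $E(x_i)$ has length $2^{O(k)}$ and is built in time
$2^{O(k)}$. For large $k$, the constants in these exponents depend on neither
$i$ nor $d$. Thus $Q$ takes $2^{O(k)}$ steps on $x_0$ and
$2^{\tau_i}\cdot2^{O(k)}$ steps on $x_{i+1}$, and it uses $2^{O(k)}$ cells per
node. For a large enough $d$, item 2 of Lemma~\ref{enc} applies in every
round. The models have size $2^{O(k)}$ and the horizons are $2^{O(k^2)}$, so
both are at most $2^{n_i^\varepsilon}$.

The instance $E(x_0)$ is positive if and only if $y\in L$. If $E(x_{i+1})$ is
positive then so is $E(x_i)$, by soundness. Suppose now that the claim is
false. Then, for large $k$, whenever $E(x_i)$ is positive there is an $h_i$
that makes $C$ accept with dimension $w_i$, and hence makes $E(x_{i+1})$
positive. Therefore $y\in L$ if and only if $E(x_r)$ is positive for some
$h_0,\dots,h_{r-1}$. We can guess these strings and solve $E(x_r)$ with bit
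vectors in time $2^{O(k^K)}$. This puts $L$ in $\NEXP$, a contradiction.
\qed

We do not know whether the bound $2^{(1-\varepsilon)n}$ holds for ordinary
instances without any assumption, nor whether Theorem~\ref{seq} can be made
exponential.

\section{Related Works}

The results above are connected with four lines of research.

\begin{enumerate}

\item \emph{Bounds for all representations.} The question we study is that of
Ferrara, Liberatore and Schaerf \cite{FLS}, whose answer is based on
compilability \cite{CDLS}. Their theorems cover LTL, and put no restriction on
how the structure is computed. Ours restrict the operations and use a formula
with alternation. In exchange, Theorems~\ref{main}, \ref{final} and
\ref{exact} are exponential and unconditional.

\item \emph{Bounds for particular representations.} Exponential bounds for
OBDDs are known for multiplication \cite{Bry91} and for reachability analysis
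\cite{Bol}. Communication complexity gives exponential bounds for decomposable
circuits \cite{BCMS}, and recent work has added many unconditional separations
between specific languages \cite{Zoo,vBP}. These results use simpler hard
functions than ours, and we do not improve them for the languages they
concern. Our proofs use no structural property of the representation, so they
also apply to any parallelizable package designed in the future.

\item \emph{Counting symbolic operations.} Chatterjee, Dvo\v{r}\'ak, Henzinger
and Loitzenbauer \cite{CDHL} prove unconditional lower bounds on the number of
operations of symbolic graph algorithms. These are also independent of the
representation, but they treat a set as a unit and do not bound its size.

\item \emph{Applying an algorithm to itself.}

\begin{enumerate}

\item The closest precedent of Lemma~\ref{chain} is the exponential
amplification lemma of Paturi and Pudl\'ak \cite{PP}. They feed a randomized
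algorithm for circuit satisfiability with a circuit describing that algorithm,
and obtain an instance with fewer variables. The idea of shrinking the number
of variables by self-application is theirs. Here the quantity that shrinks is
the memory, and parallel time is what keeps the iteration under control.

\item Other amplification theorems are due to Allender and Kouck\'y \cite{AK},
Lipton and Williams \cite{LW}, and Williams \cite{Wil}. The last two papers
also derive unconditional lower bounds from amplification, against uniform
circuits. Korten \cite{Kor} simulates computations on a compressed memory, in
order to obtain incompressible strings from time-space hypotheses.

\item The proof of Theorem~\ref{seq} composes the size bound with itself.
Arguments of this form typically stop at half-exponential bounds \cite{MVW}.
Theorem~\ref{main} goes further because the rounds of Lemma~\ref{chain}
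strengthen the assumed saving before the hierarchy theorem is applied.

\end{enumerate}

\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AK}
E.~Allender and M.~Kouck\'y.
Amplifying lower bounds by means of self-reducibility.
\emph{Journal of the ACM}, 57(3), 2010.

\bibitem{AHK}
R.~Alur, T.~A. Henzinger, and O.~Kupferman.
Alternating-time temporal logic.
\emph{Journal of the ACM}, 49(5), 2002.

\bibitem{Bol}
B.~Bollig.
Exponential space complexity for OBDD-based reachability analysis.
\emph{Information Processing Letters}, 110, 2010.

\bibitem{BCMS}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
Knowledge compilation meets communication complexity.
In \emph{Proc.\ IJCAI}, 2016.

\bibitem{vBP}
T.~van Bremen and Y.~Pote.
DNFs and d-Ds are superpolynomially separated.
arXiv:2612.05167.

\bibitem{Bry86}
R.~E. Bryant.
Graph-based algorithms for Boolean function manipulation.
\emph{IEEE Transactions on Computers}, 35(8), 1986.

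\bibitem{Bry91}
R.~E. Bryant.
On the complexity of VLSI implementations and graph representations of Boolean
functions with application to integer multiplication.
\emph{IEEE Transactions on Computers}, 40(2), 1991.

\bibitem{BCMDH}
J.~R. Burch, E.~M. Clarke, K.~L. McMillan, D.~L. Dill, and L.~J. Hwang.
Symbolic model checking: $10^{20}$ states and beyond.
\emph{Information and Computation}, 98(2), 1992.

\bibitem{CDLS}
M.~Cadoli, F.~M. Donini, P.~Liberatore, and M.~Schaerf.
Preprocessing of intractable problems.
\emph{Information and Computation}, 176(2), 2002.

\bibitem{CKS}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation.
\emph{Journal of the ACM}, 28(1), 1981.

\bibitem{CDHL}
K.~Chatterjee, W.~Dvo\v{r}\'ak, M.~Henzinger, and V.~Loitzenbauer.
Lower bounds for symbolic computation on graphs: strongly connected
components, liveness, safety, and diameter.
In \emph{Proc.\ SODA}, 2018.

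\bibitem{DM}
A.~Darwiche and P.~Marquis.
A knowledge compilation map.
\emph{Journal of Artificial Intelligence Research}, 17, 2002.

\bibitem{FLS}
A.~Ferrara, P.~Liberatore, and M.~Schaerf.
On the size of data structures used in symbolic model checking.
arXiv:1012.3018, 2010.

\bibitem{FW}
S.~Fortune and J.~Wyllie.
Parallelism in random access machines.
In \emph{Proc.\ STOC}, 1978.

\bibitem{Zoo}
D.~Kahdian, O.~Broadrick, G.~Van den Broeck, and R.~Geh.
A tractable circuit zoo.
arXiv:2612.41599.

\bibitem{Kor}
O.~Korten.
Derandomization from time-space tradeoffs.
In \emph{Proc.\ CCC}, 2022.

\bibitem{Lei}
F.~T. Leighton.
\emph{Introduction to Parallel Algorithms and Architectures: Arrays, Trees,
Hypercubes}.
Morgan Kaufmann, 1992.

\bibitem{LW}
R.~J. Lipton and R.~Williams.
Amplifying circuit lower bounds against polynomial time, with applications.
\emph{Computational Complexity}, 22(2), 2013.

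\bibitem{MVW}
P.~B. Miltersen, N.~V. Vinodchandran, and O.~Watanabe.
Super-polynomial versus half-exponential circuit size in the exponential
hierarchy.
In \emph{Proc.\ COCOON}, 1999.

\bibitem{NS}
D.~Nassimi and S.~Sahni.
Data broadcasting in SIMD computers.
\emph{IEEE Transactions on Computers}, 30(2), 1981.

\bibitem{PP}
R.~Paturi and P.~Pudl\'ak.
On the complexity of circuit satisfiability.
In \emph{Proc.\ STOC}, 2010.

\bibitem{SW}
D.~Sieling and I.~Wegener.
NC-algorithms for operations on binary decision diagrams.
\emph{Parallel Processing Letters}, 3, 1993.

\bibitem{SHL}
R.~E. Stearns, J.~Hartmanis, and P.~M. Lewis.
Hierarchies of memory limited computations.
In \emph{Proc.\ Symposium on Switching Circuit Theory and Logical Design},
1965.

\bibitem{TY}
Y.~Takenaga and S.~Yajima.
Computational complexity of manipulating binary decision diagrams.
\emph{IEICE Transactions on Information and Systems}, E77-D, 1994.

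\bibitem{Wil}
R.~Williams.
Self-improvement for circuit-analysis problems.
In \emph{Proc.\ STOC}, 2024.

\end{thebibliography}

\end{document}
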